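# Short Proofs for Conjugate and Splitting Integrators in Diffusion Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast sampling from a diffusion model depends on controlling the error of a numerical integrator. Pandey, Rudolph and Mandt (2023) support their conjugate and splitting samplers with three theorems: a transformed ODE, a stability criterion, and a local error bound for velocity Verlet. The last takes several pages of Taylor expansions. We derive it from one exact identity, which compares the averages taken by the flow with those taken by the sampler. The proof treats position and momentum together, covers both the naive and the reduced sampler, and needs only a Lipschitz score. We also obtain the stability criterion from one application of the chain rule, without diagonalizing any matrix, and prove a corrected form of the transformed ODE.

## 1 Introduction

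A diffusion model produces samples by integrating a differential equation whose drift contains a neural network (Song et al., 2021). Since network calls are expensive, one wants to take long steps. Pandey et al. (2023), hereafter PRM, give two ways to do so. *Conjugate integrators* change coordinates before taking a step. *Splitting integrators* update the position and the momentum of an augmented diffusion in turn.

However, the analysis of these samplers is much longer than their definitions. In particular, the error bound for velocity Verlet is obtained by expanding the flow and the nested score evaluations and then matching terms. This is done four times, once for each component of each of two samplers.

**Problem Statement: A Direct Analysis of One Step.** We seek short and complete proofs of the theorems of PRM. They do not single out a main theorem, so we prove all three, with the numbering of the October 2023 arXiv version. Our principal target is Theorem 3, which accounts for most of their analysis. Our contributions are the following.

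- **Local error from one identity.** The error of a Verlet step is exactly $hK(\bar z-w)+hD(\bar r-q)$, where $D=\operatorname{diag}(\Gamma,\nu)$ contains the friction parameters. The two differences are $O(h^2)$ and $O(h)$, and Theorem 3 follows.
- **Stability from conjugacy.** A conjugate step is an Euler step written in another basis. This gives Theorem 2, as an equivalence and without any diagonalizability assumption.
- **Precise statements.** The matrix exponential in Theorem 1 must in general be time-ordered. Examples also show the effect of the remainders that PRM discard in Theorems 2 and 3.

| Result | Argument in PRM | Argument here |
|---|---|---|
| Theorem 1 (transformed ODE) | Product rule | The same, with a corrected statement |
| Theorem 2 (stability) | Two expanded trajectories, two eigendecompositions | Chain rule for a conjugate map |
| Theorem 3 (local error) | Four nested expansions in derivatives of the score | One subtraction, no derivatives of the score |

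*Table 1: Comparison of the proofs. We claim no simplification for Theorem 1.*

## 2 Background

Consider the forward process $dz_t=F_tz_t\,dt+G_t\,dw_t$ and the score model

$$s_\theta(z,t)=C_{\rm skip}(t)z+C_{\rm out}(t)\,\epsilon_t(z),\qquad \epsilon_t(z):=\epsilon_\theta\big(C_{\rm in}(t)z,\,C_{\rm noise}(t)\big).$$

The probability flow ODE $\dot z=F_tz-\frac12G_tG_t^\top s_\theta(z,t)$ then reads

$$\dot z=L_tz+N_t\epsilon_t(z),\qquad L_t:=F_t-\tfrac12G_tG_t^\top C_{\rm skip}(t),\quad N_t:=-\tfrac12G_tG_t^\top C_{\rm out}(t). \tag{1}$$

**Augmented Diffusions.** In Phase Space Langevin Diffusion (PSLD; Pandey & Mandt, 2023), the state is $z=(x,m)\in\mathbb R^d\times\mathbb R^d$. The parameters are $\beta,M>0$ and $\Gamma,\nu\ge0$. Whenever we discuss PSLD, $t$ denotes reverse time, and superscripts $x,m$ denote the two blocks of a vector. The ODE is

$$\dot x=\tfrac\beta2\big[\Gamma x-M^{-1}m+\Gamma s^x_\theta(z,T-t)\big],\qquad \dot m=\tfrac\beta2\big[x+\nu m+M\nu s^m_\theta(z,T-t)\big].$$

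We collect the terms that carry a friction parameter and write

$$\dot z=Kz+D\,r(z,t), \tag{2}$$

$$K=\frac\beta2\begin{pmatrix}0&-M^{-1}I\\ I&0\end{pmatrix},\qquad D=\begin{pmatrix}\Gamma I&0\\0&\nu I\end{pmatrix},\qquad r(z,t)=\frac\beta2\begin{pmatrix}x+s^x_\theta(z,T-t)\\ m+Ms^m_\theta(z,T-t)\end{pmatrix}.$$

We use the Euclidean norm on each block and set $|z|=\max(|x|,|m|)$.

## 3 Analyzing Efficient Samplers for Generative Diffusions

We first treat conjugate integrators for Eqn. 1, and then splitting integrators for Eqn. 2.

### 3.1 Conjugate Integrators for Deterministic Sampling

Let $B_t$ be a matrix chosen by the user. Assume that $B,L,N$ are integrable on $[0,T]$, and read differential equations almost everywhere. Define $A_t$ and $\Phi_t$ by

$$\dot A_t=A_t(B_t-L_t),\quad A_0=I,\qquad\quad \Phi_t=\int_0^tA_sN_s\,ds. \tag{3}$$

**Theorem 1.** *The matrix $A_t$ is invertible. If $z_t$ solves Eqn. 1, then $\hat z_t=A_tz_t$ satisfies*

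$$d\hat z_t=A_tB_tA_t^{-1}\hat z_t\,dt+d\Phi_t\,\epsilon_t(A_t^{-1}\hat z_t). \tag{4}$$

(Proof in Appendix B.1.)

PRM use Eqn. 3 in their proof, but state the theorem with $A_t=\exp\int_0^t(B_s-L_s)\,ds$. The definitions agree when the matrices $B_s-L_s$ commute with one another, for example when they are constant or scalar. In general the exponential version is false (Section 4).

**Stability of the Conjugate Step.** The sampler discretizes Eqn. 4 by the following map from time $t$ to time $t-h$:

$$\mathcal H(\hat z)=\hat z-hA_tB_tA_t^{-1}\hat z+(\Phi_{t-h}-\Phi_t)\,\epsilon_t(A_t^{-1}\hat z).$$

To assess stability, PRM replace $\Phi_{t-h}-\Phi_t$ by its first-order approximation $-hA_tN_t$, linearize in the state, and require spectral radius at most one. Accordingly, we call a map *stable* at a point if its Jacobian there has spectral radius at most one. For any matrix $W$, put

$$\mathcal E_W(z)=z-h\big(B_tz+W\epsilon_t(z)\big),\qquad \mathcal H_W=A_t\circ\mathcal E_W\circ A_t^{-1}. \tag{5}$$

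The map that PRM analyze is $\mathcal H_{N_t}$. The sampler itself is $\mathcal H=\mathcal H_{\bar N}$, where $\bar N=h^{-1}A_t^{-1}(\Phi_t-\Phi_{t-h})$. One statement covers both.

**Theorem 2.** *Let $\epsilon_t$ be differentiable at $z$, and put $J=-W\,\partial\epsilon_t(z)$. Then $\mathcal H_W$ is stable at $A_tz$ if and only if $|1+h\tilde\lambda|\le1$ for every eigenvalue $\tilde\lambda$ of $J-B_t$. If $J=U\Lambda U^{-1}$, these are the eigenvalues of $\Lambda-U^{-1}B_tU$.* (Proof in Appendix B.2.)

For $W=N_t$ we have $J=\frac12G_tG_t^\top C_{\rm out}(t)\,\partial\epsilon_t(z)$, so this is the criterion of PRM. Subtracting $\lambda I$ shifts every eigenvalue by $-\lambda$, which gives their corollary.

**Corollary 1.** *For $B_t=\lambda I$, stability is equivalent to $|1+h(\bar\lambda-\lambda)|\le1$ for every eigenvalue $\bar\lambda$ of $J$.*

### 3.2 Splitting Integrators for the PSLD ODE

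Starting from $z_0=(x_0,m_0)$ at time $t$, a velocity Verlet step computes $z_1=(x_1,m_1)$ by

$$\begin{aligned}
m_{1/2}&=m_0+\tfrac h2\Big[\tfrac\beta2x_0+\nu\,r^m(p_1)\Big],\\
x_1&=x_0+h\Big[-\tfrac{\beta}{2M}m_{1/2}+\Gamma\,r^x(p_2)\Big],\\
m_1&=m_{1/2}+\tfrac h2\Big[\tfrac\beta2x_1+\nu\,r^m(p_3)\Big].
\end{aligned}\tag{6}$$

The Naive (NVV) and Reduced (RVV) Velocity Verlet samplers of PRM differ only in their evaluation points.

| | $p_1$ | $p_2$ | $p_3$ |
|---|---|---|---|
| NVV | $(x_0,m_0,t)$ | $(x_0,m_{1/2},t)$ | $(x_1,m_{1/2},t)$ |
| RVV | $(x_0,m_0,t)$ | $(x_0,m_0,t)$ | $(x_1,m_{1/2},t+h)$ |

Let $z(s)=(x(s),m(s))$ be the solution of Eqn. 2 with $z(t)=z_0$.

**Theorem 3.** *Let $0\le\Gamma,\nu\le\gamma$. Suppose that $r$ (equivalently, the time-reversed score) is Lipschitz on $Q=\{z:|z-z_0|\le1\}\times[t,t+\tau]$ for some $\tau>0$. There are $C,h_0>0$ such that, for $0<h\le h_0$, both NVV and RVV satisfy*

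$$|x(t+h)-x_1|\le C(\Gamma h^2+h^3),\qquad |m(t+h)-m_1|\le C(\nu h^2+h^3).$$

*The constants depend only on $\beta,M,\gamma,\tau,|z_0|$ and on the supremum norm and Lipschitz constant of $r$ on $Q$.* (Proof in Appendix C.1.)

For positive $\Gamma,\nu$ and $h\le\min(h_0,\Gamma,\nu)$, the errors are at most $2C\Gamma h^2$ and $2C\nu h^2$. These are the orders $O(\Gamma h^2)$ and $O(\nu h^2)$ stated by PRM. When $\Gamma=O(h)$, the position error is $O(h^3)$, which is the consequence they draw. Their proof discards the cubic terms. We retain them because they cannot be dropped uniformly in $\Gamma$ and $\nu$ (Section 4).

**Discussion.** The flow and the sampler both have the form

$$z_0+hK\cdot(\text{an average of states})+hD\cdot(\text{an average of values of }r).$$

The two state averages agree to $O(h^2)$, since each is half an Euler step to that accuracy. The two averages of $r$ agree to $O(h)$, since all evaluation points are $O(h)$ apart. The factors $\Gamma$ and $\nu$ come from $D$, so no cancellation among score terms is needed to find them.

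## 4 Additional Results

The following examples justify the form of our statements.

**Time ordering is needed in Theorem 1.** Take $F=G=0$ in dimension two, so that $z_t\equiv(0,1)^\top$ solves Eqn. 1. Let

$$B_t=\begin{pmatrix}1&2t\\0&0\end{pmatrix},\qquad\text{so that}\qquad \exp\int_0^tB_s\,ds=\begin{pmatrix}e^t&t(e^t-1)\\0&1\end{pmatrix}.$$

With this exponential as $A_t$, the first coordinate of $\hat z_t$ has derivative $e^t-1+te^t$. Eqn. 4 would give $2te^t$, which is strictly larger for all $t>0$.

**The choice of $W$ matters in Theorem 2.** In dimension one, take $B=L=0$, $N_s=3/(2\sqrt s)$, $\epsilon_t(z)=z$ and $t=h=1$. Then $N_t=3/2$ and $\bar N=3$, so $\mathcal H_{N_t}(z)=-z/2$ and $\mathcal H(z)=-2z$. At large step sizes, a test of the sampler itself must therefore use $W=\bar N$. Appendix B.3 shows what the test with $W=N_t$ guarantees for the sampler.

**The cubic terms are needed in Theorem 3.** Take $d=M=1$, $\beta=2$ and $s_\theta(z,t)=-z$, the score of the stationary law. Then $r=0$, and Eqn. 2 is $\dot x=-m$, $\dot m=x$ for every $\Gamma,\nu$.

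- From $z_0=(0,1)$ we get $x_1=-h$. The position error is $h-\sin h\sim h^3/6$.
- From $z_0=(1,0)$ we get $m_1=h-h^3/4$. The momentum error is $\sin h-m_1\sim h^3/12$.

Neither error depends on the friction parameters.

## 5 Discussion

**Contributions.** We proved the local error theorem of PRM by subtracting two averages, and their stability theorem by differentiating a conjugacy. The error bound now applies to Lipschitz networks that are not differentiable. For differentiable networks, the same identity also yields the leading error coefficients (Appendix C.2). Appendix A describes the earlier work on which these arguments draw.

**Future Directions.** Our estimates, like those of PRM, concern one deterministic step. It would be useful to find a similar identity for the stochastic splitting samplers, and to track how the constants grow as the score becomes less regular near the data.

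## Appendix A: Related Work

The samplers and the original forms of all three theorems are due to PRM. Theirs are the only earlier proofs of Theorems 2 and 3 that we know of. Pandey et al. (2024) carry the conjugate construction over to inverse problems.

Theorem 1 is an integrating-factor argument, whose numerical use goes back to Lawson (1967). Blasingame & Liu (2025) relate many diffusion solvers to Lawson methods. Transition matrices such as that of Eqn. 3 appear in Zhang & Chen (2023), and Han (2024) writes out their time ordering. Our proof of Theorem 2 rests on the classical fact that Euler's method commutes with a linear change of basis.

Reading Verlet as a quadrature rule is also classical. Bou-Rabee & Eberle (2021), for instance, bound its error through a trapezoidal rule. The closest argument we know for diffusion models is that of Liu et al. (2026). They divide the local error of a different splitting, for a non-augmented model with a smooth score, into a quadrature error and a stage error. Novik & Coveney (1998) discuss the loss of order of Verlet schemes under velocity-dependent forces. McLachlan (1995) and Modin & Söderlind (2011) track a small parameter in error estimates. What we add is the grouping in Eqn. 2 and the resulting Eqn. 8, which make these standard ideas sufficient for the theorem of PRM.

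## Appendix B: Conjugate Integrators

### B.1 Proof of Theorem 1

Liouville's formula gives $\det A_t=\exp\int_0^t\operatorname{tr}(B_s-L_s)\,ds>0$. By the product rule and Eqns. 1 and 3,

$$\frac{d}{dt}(A_tz_t)=A_t(B_t-L_t)z_t+A_t\big(L_tz_t+N_t\epsilon_t(z_t)\big)=A_tB_tz_t+\dot\Phi_t\,\epsilon_t(z_t).$$

Substitute $z_t=A_t^{-1}\hat z_t$. ∎

### B.2 Proof of Theorem 2

The chain rule applied to Eqn. 5 gives

$$\partial\mathcal H_W(A_tz)=A_t\big[I+h(J-B_t)\big]A_t^{-1}.$$

The eigenvalues of this matrix are $1+h\tilde\lambda$, where $\tilde\lambda$ ranges over the eigenvalues of $J-B_t$. If $J=U\Lambda U^{-1}$, then $\Lambda-U^{-1}B_tU=U^{-1}(J-B_t)U$ is similar to $J-B_t$. ∎

### B.3 Consequence for Nearby Trajectories

PRM interpret their criterion as saying that one step does not separate nearby states. This can be made precise for the actual nonlinear step $\mathcal H$.

Take $W=N_t$ and suppose that the criterion holds. Assume that $N$ is continuous at $t$ and, as in their proof, that $S^{-1}(J-B_t)S$ is diagonal for some $S$. In the norm $|y|_*=\|S^{-1}A_t^{-1}y\|_2$, the matrix $P=\partial\mathcal H_{N_t}(A_tz)$ has operator norm at most one. With $\hat z=A_tz$ and $y=A_tu$, Eqn. 5 gives

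$$\mathcal H(\hat z+y)-\mathcal H(\hat z)=Py-hA_t\Big[\bar N\big(\epsilon_t(z+u)-\epsilon_t(z)\big)-N_t\,\partial\epsilon_t(z)u\Big].$$

Since $\bar N\to N_t$ as $h\to0$, the bracket is $o(|u|)$ as $(h,u)\to0$. Hence

$$|\mathcal H(\hat z+y)-\mathcal H(\hat z)|_*\le(1+h\eta)\,|y|_*,\qquad\text{where }\eta\to0\text{ as }(h,y)\to0.$$

## Appendix C: Splitting Integrators

### C.1 Proof of Theorem 3

Write $r_0=r(z_0,t)$ and $v_0=Kz_0+Dr_0$. All implied constants depend only on the quantities listed in the theorem.

**All points are close.** Put $V=\|K\|(|z_0|+1)+\gamma\sup_Q|r|$ and $h_0=\min(\tau,1/V)$. The right side of Eqn. 2 and each bracket in Eqn. 6 have norm at most $V$ while their arguments lie in $Q$. So, for $h\le h_0$, the exact path on $[t,t+h]$ and the successive stages of Eqn. 6 stay within $Vh\le1$ of $z_0$. Since $r$ is Lipschitz,

$$r(z(s),s)=r_0+O(h),\qquad r(p_i)=r_0+O(h),\qquad \dot z(s)=v_0+O(h). \tag{7}$$

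For the same reason, the first two brackets in Eqn. 6 equal $v_0^m+O(h)$ and $v_0^x+O(h)$.

**The error identity.** Let $\bar z$ and $\bar r$ be the means of $z(s)$ and $r(z(s),s)$ over $[t,t+h]$, and put

$$w=\Big(\frac{x_0+x_1}2,\ m_{1/2}\Big),\qquad q=\Big(r^x(p_2),\ \frac{r^m(p_1)+r^m(p_3)}2\Big).$$

Integrating Eqn. 2 gives $z(t+h)=z_0+h(K\bar z+D\bar r)$. Adding the two momentum updates in Eqn. 6 gives $z_1=z_0+h(Kw+Dq)$. Therefore

$$\boxed{\,z(t+h)-z_1=hK(\bar z-w)+hD(\bar r-q).\,} \tag{8}$$

**The two differences.** By Eqn. 7, $\bar r-q=O(h)$. Also by Eqn. 7, $z(s)=z_0+(s-t)v_0+O(h^2)$, so

$$\bar z=z_0+\tfrac h2v_0+O(h^2).$$

The position and momentum blocks of $w-z_0$ are $h/2$ times the second and first brackets of Eqn. 6, respectively, so

$$w=z_0+\tfrac h2v_0+O(h^2).$$

Thus the right side of Eqn. 8 is $O(h^3)+D\cdot O(h^2)$. Its two blocks give the two bounds. ∎

### C.2 Leading Error Coefficients

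This subsection is not needed for Theorem 3. Suppose that $r$ is $C^1$, and put

$$X=(\partial_xr)\,v_0^x,\qquad Y=(\partial_mr)\,v_0^m,\qquad Z=\partial_tr,$$

with all derivatives evaluated at $(z_0,t)$. Then $\bar r=r_0+\frac h2(X+Y+Z)+o(h)$ and $r(p_1)=r_0$. Up to $o(h)$, the other evaluations are as follows.

- For NVV, $r(p_2)=r_0+\frac h2Y$ and $r(p_3)=r_0+hX+\frac h2Y$.
- For RVV, $r(p_2)=r_0$ and $r(p_3)=r_0+hX+\frac h2Y+hZ$.

Substituting into Eqn. 8 gives the errors up to $o(h^2)$.

| | Position error | Momentum error |
|---|---|---|
| NVV | $\frac{\Gamma h^2}2(X+Z)^x$ | $\frac{\nu h^2}4(Y+2Z)^m$ |
| RVV | $\frac{\Gamma h^2}2(X+Y+Z)^x$ | $\frac{\nu h^2}4Y^m$ |

These are the four expressions computed in Appendices C.2.4 and C.2.5 of PRM, once a factor $\dot m$ is restored after $\partial s_\theta^m/\partial m$ in their two momentum formulas.
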